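# A Short Proof of the Entropy Lower Bound on the Generalization Error of Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder with a narrow latent layer and a Lipschitz decoder cannot perfectly reconstruct data of finite differential entropy. Venkatasubramanian et al. (2025) quantified this limitation by injecting noise into the latent layer and estimating a conditional entropy. We give a shorter proof of their theorem, which applies Gibbs' inequality to one Gaussian mixture and restricts the mixture to a small cube containing the latent code. The argument needs no conditional entropies, covariance matrices, covering numbers, or rate-distortion theory. It recovers the theorem for all parameter values, with the subtracted term halved. It also gives an explicit positive bound whenever the latent dimension is below the input dimension.

## 1 Introduction

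An autoencoder passes a random vector, $X \in [0,1]^d$, through an $l$-dimensional code and attempts to recover it. A lower bound on the resulting mean squared error (MSE) shows what an architecture cannot achieve, however it is trained.

Venkatasubramanian et al. (2025, Theorem 3.5) proved such a bound in terms of $d$, $l$, the Lipschitz constant of the decoder, and the differential entropy of the data. Their proof introduces a noisy autoencoder and splits the MSE into three terms. The principal term requires a conditional, vector-valued form of the Estimation Error and Differential Entropy (EEDE) inequality, the entropy chain rule, and a determinant estimate for the covariance of the code.

The closest earlier argument is due to Lee & Raginsky (2019, Section 2.2.2). They replace the latent space by a finite cover, compare the resulting quantizer with the distortion-rate function, and note that the Shannon lower bound can be used to estimate that function. They do not state the inequality considered here. Reaching explicit constants along their route requires a count of the cover in addition to these three steps.

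In this paper, we prove the theorem of Venkatasubramanian et al. by estimating a single integral from below. The estimate shrinks the latent cube toward the code. We borrow this device from the analysis of universal portfolios by Blum & Kalai (1999); it also appears in online convex optimization (Hazan et al., 2007). Comparison with a Gaussian density is the classical method behind maximum-entropy bounds (Cover & Thomas, 2006), and our mixture is the marginal density of a Gaussian decoder model (Kingma & Welling, 2014) with a uniform prior. Our contribution is the observation that these two ideas suffice.

**Motivation.** Both earlier arguments first construct a second coding system, noisy or quantized, and then prove an information-theoretic converse for it. Working directly with the given decoder removes both stages. It also settles a limitation noted by Venkatasubramanian et al. (2025, Section 8): under their standing assumptions, their bound is uninformative for $d/2 \le l < d$. The bound obtained here is positive throughout that range.

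## 2 Background

**Autoencoders.** Let $d, l \ge 1$, and let $X \sim \mathcal{D}$ take values in $[0,1]^d$. The encoder is any measurable map, $f : [0,1]^d \to [0,1]^l$. The decoder is any map, $g : [0,1]^l \to \mathbb{R}^d$, that is $K$-Lipschitz in the Euclidean norm. These assumptions cover the sigmoid autoencoders of Venkatasubramanian et al. The generalization MSE is:

$$\mathcal{E} = \mathbb{E}\left[\|X - g(f(X))\|^2\right]. \tag{1}$$

**Gibbs' Inequality.** If $X$ has density $p$, its differential entropy in nats is $h_{\mathcal{D}} = -\mathbb{E}[\log p(X)]$. Otherwise, we set $h_{\mathcal{D}} = -\infty$. For any probability density, $q$, on $\mathbb{R}^d$ whose logarithm is bounded on $[0,1]^d$:

$$h_{\mathcal{D}} \le -\mathbb{E}[\log q(X)]. \tag{2}$$

Indeed, $\log u \le u - 1$ gives $\mathbb{E}[\log (q(X)/p(X))] \le \int_{\{p>0\}} q - 1 \le 0$. Taking $q$ uniform on $[0,1]^d$ shows that $h_{\mathcal{D}} \le 0$. We use no other fact from information theory.

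**Form of Bound.** We keep the constants of Venkatasubramanian et al.:

$$\alpha = \frac{d}{2\pi e}, \qquad \beta = \exp\left(\frac{2h_{\mathcal{D}}}{d}\right) \in [0,1], \qquad \gamma = 2K\sqrt{ld}. \tag{3}$$

Their main theorem asserts that for every $s \ge 0$:

$$\mathcal{E} \ge \mathcal{F}(s), \qquad \text{where:} \qquad \mathcal{F}(s) = \alpha\beta\left(\frac{s}{\frac14 + s}\right)^{\frac{l}{d}} - \gamma\sqrt{s}. \tag{4}$$

## 3 Lower Bound From a Shrunken Latent Cube

In this section, we apply Eq. (2) to the average of the Gaussian densities centered at the outputs of the decoder. For a variance, $v > 0$, this average is the probability density:

$$q(x) = \int_{[0,1]^l} (2\pi v)^{-\frac d2} \exp\left(-\frac{\|x - g(y)\|^2}{2v}\right) dy. \tag{5}$$

Shrinking the latent cube toward $f(x)$ by a factor $r$ leaves a cube of volume $r^l$, every point of which decodes to within $K\sqrt{l}\,r$ of $g(f(x))$. Hence, $q$ is large wherever the reconstruction is accurate. Since Eq. (2) limits how large $\log q(X)$ can be on average, we obtain a lower bound on the error.

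**Lemma 3.1.** *For every $r \in (0,1]$:*

$$\sqrt{\mathcal{E}} \ge \sqrt{\alpha\beta}\; r^{\frac ld} - K\sqrt{l}\; r. \tag{6}$$

*Proof.* See Appendix A.1. □

### 3.1 Lower Bound on the Generalization MSE

Choosing $r^2 = s/(\frac14 + s)$ yields the main theorem, with a factor of two to spare in the subtracted term.

**Theorem 3.2.** *For every $s \ge 0$:*

$$\mathcal{E} \;\ge\; \alpha\beta\left(\frac{s}{\frac14 + s}\right)^{\frac{l}{d}} - \frac{\gamma}{2}\sqrt{s} \;\ge\; \mathcal{F}(s). \tag{7}$$

*Proof.* See Appendix A.2. □

## 4 Properties of the Lower Bound

We next ask when these bounds are positive. For $\mathcal{F}$, the answer is Theorem 4.5 of Venkatasubramanian et al., which also admits a brief proof.

**Theorem 4.1** (Venkatasubramanian et al., 2025). *Let $h_{\mathcal{D}} > -\infty$ and $K \ge (\pi e\sqrt2)^{-1}$. Then $\mathcal{F}(s) > 0$ for some $s \ge 0$ if and only if $l < d/2$.*

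*Proof.* See Appendix B.1. □

**Most Informative Bound.** The threshold $d/2$ arises because Eq. (4) compares $s^{l/d}$ with $s^{1/2}$ near zero. Eq. (6) instead compares $r^{l/d}$ with $r$, so its threshold is $d$. Moreover, its maximizer is available in closed form.

**Corollary 4.2.** *Let $h_{\mathcal{D}} > -\infty$, $K > 0$, and $l < d$. Then:*

$$\mathcal{E} \ge \left(1 - \frac ld\right)^2 \alpha\beta \left(\min\left\{1, \frac{l\beta}{2\pi e\, d K^2}\right\}\right)^{\frac{l}{d-l}} > 0. \tag{8}$$

*Proof.* See Appendix B.2. □

**Remark 4.3.** *Positivity for all $l < d$ can also be deduced from the covering argument of Lee & Raginsky (2019). Here it follows, with explicit constants, from the same lemma that proves Eq. (4).*

## 5 Manifold Generalizations

When the data lie on a lower-dimensional manifold, $h_{\mathcal{D}} = -\infty$ and the preceding bounds are vacuous. A subvector, $X_U = (X_i)_{i \in U}$, may nevertheless have finite entropy. The next result contains Theorem 6.3 of Venkatasubramanian et al., and does not require the remaining coordinates to be functions of $X_U$.

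**Corollary 5.1.** *For every nonempty $U \subseteq \{1, \dots, d\}$, Lemma 3.1, Theorem 3.2, and Corollary 4.2 hold for the same $\mathcal{E}$ when $d$ and $h_{\mathcal{D}}$ are replaced by $|U|$ and $h(X_U)$, including in Eq. (3).*

*Proof.* See Appendix C. □

## 6 Limitations

We do not claim that our constants are optimal. As with Eq. (4), evaluating the bounds requires an upper bound on the Lipschitz constant of the decoder and a lower bound on the differential entropy. We do not address how to obtain either quantity in practice.

## 7 Conclusion

We derived the autoencoder lower bound of Venkatasubramanian et al. from Gibbs' inequality and the volume of a cube. The same estimate improves the subtracted term, remains informative for every $l < d$, and applies directly to subsets of the coordinates.

# Appendix

Appendix A contains the whole proof of the main theorem. Appendices B and C prove the additional results of Sections 4 and 5.

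## A Lower Bound From a Shrunken Latent Cube

For $r \in (0,1]$, write $a = \sqrt{\alpha\beta}\, r^{l/d}$ and $b = K\sqrt{l}\, r$.

### A.1 Lower Bound on the Root MSE

*Proof of Lemma 3.1.* We may assume $h_{\mathcal{D}} > -\infty$, since otherwise $a = 0$. Let $R = \|X - g(f(X))\|$. Take $q$ from Eq. (5) with $v = a^2/d$, so that $(2\pi v)^{d/2} = r^l e^{h_{\mathcal{D}} - d/2}$.

The cube $(1-r)f(X) + r[0,1]^l$ lies in $[0,1]^l$ and contains $f(X)$. It has volume $r^l$ and diameter $r\sqrt{l}$, so each of its points, $y$, satisfies $\|X - g(y)\| \le R + b$. Restricting the integral in Eq. (5) to this cube gives:

$$q(X) \;\ge\; r^l (2\pi v)^{-\frac d2} \exp\left(-\frac{(R+b)^2}{2v}\right) \;=\; \exp\left(-h_{\mathcal{D}} + \frac d2\left[1 - \frac{(R+b)^2}{a^2}\right]\right). \tag{9}$$

Take logarithms and expectations. Since $\mathbb{E}[\log q(X)] \le -h_{\mathcal{D}}$ by Eq. (2), the square bracket has nonpositive mean. Together with $\mathbb{E}[R] \le \sqrt{\mathbb{E}[R^2]} = \sqrt{\mathcal{E}}$, this yields:

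$$a^2 \le \mathbb{E}\left[(R+b)^2\right] \le \left(\sqrt{\mathcal{E}} + b\right)^2. \tag{10}$$

Therefore, $\sqrt{\mathcal{E}} \ge a - b$. □

### A.2 Lower Bound on the MSE

*Proof of Theorem 3.2.* The case $s = 0$ reads $\mathcal{E} \ge 0$. For $s > 0$, let $r = \sqrt{s/(\frac14 + s)} \in (0,1)$. Then $r \le 2\sqrt{s}$, so $b \le 2K\sqrt{ls}$. Also, $a \le \sqrt{\alpha} \le \sqrt{d}/4$, because $\beta \le 1$ and $2\pi e > 16$. By $(\sqrt{\mathcal{E}} - a)^2 \ge 0$ and Lemma 3.1:

$$\mathcal{E} \;\ge\; 2a\sqrt{\mathcal{E}} - a^2 \;\ge\; a^2 - 2ab \;\ge\; \alpha\beta\left(\frac{s}{\frac14 + s}\right)^{\frac ld} - K\sqrt{lds}. \tag{11}$$

Since $K\sqrt{ld} = \gamma/2$, this is Eq. (7). □

## B Properties of the Lower Bound

### B.1 Positivity of the Original Bound

*Proof of Theorem 4.1.* As $s \to 0^+$, the first term of $\mathcal{F}(s)$ is asymptotic to $\alpha\beta(4s)^{l/d}$, with $\beta > 0$. If $l < d/2$, it therefore exceeds $\gamma\sqrt{s}$ for small $s > 0$.

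If $l \ge d/2$, the first term is at most $\alpha\,(s/(\frac14 + s))^{1/2} \le 2\alpha\sqrt{s}$. Meanwhile, $\gamma \ge \sqrt2\, K d \ge d/(\pi e) = 2\alpha$. Hence, $\mathcal{F}(s) \le 0$ for all $s \ge 0$. □

### B.2 Choosing the Shrinkage Factor

*Proof of Corollary 4.2.* Let $\rho = l/d < 1$, and define $r \in (0,1]$ by:

$$r^{2(1-\rho)} = \min\left\{1, \frac{\rho^2\alpha\beta}{K^2 l}\right\} = \min\left\{1, \frac{l\beta}{2\pi e\, dK^2}\right\}. \tag{12}$$

Then $K\sqrt{l}\, r \le \rho\sqrt{\alpha\beta}\, r^{\rho}$, so Lemma 3.1 gives $\sqrt{\mathcal{E}} \ge (1-\rho)\sqrt{\alpha\beta}\, r^{\rho} > 0$. Squaring and using $\rho/(1-\rho) = l/(d-l)$ yields Eq. (8). □

## C Manifold Generalizations

*Proof of Corollary 5.1.* Appendix A uses $f(X)$ only as a random point of $[0,1]^l$, and never requires it to be a function of the vector being reconstructed. The proofs thus apply to the vector $X_U$, the same code $f(X)$, and the decoder $g_U = (g_i)_{i \in U}$, which is again $K$-Lipschitz. They give the stated lower bounds for $\mathbb{E}[\|X_U - g_U(f(X))\|^2]$, and this quantity is at most $\mathcal{E}$. □
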